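# Self-Masked Prompting for Endogenous In-Context Learning: Task-wise Guarantees from Small Pre-training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pre-trained on confounded regression tasks carries the confounding into its in-context predictions. Recent work proposes to correct this by prompting the frozen model a second time with residuals. We show that under nonlinear confounding this can double the bias of a Bayes-optimal model. We give a replacement, **self-masking**: let the model generate its own labels, add a small multiple of the true labels, and measure how its prediction moves. The only property of the model we use is its excess pre-training loss $\mathcal E$ (squared plus logarithmic, summed over positions). Covariates must have the same law in pre-training and testing.

For any distribution of square-integrable regression functions and smooth confounded noise of bounded variance, two prompts give a risk bound on every test task with bounded conditional fourth moments. For series priors of matching smoothness, the bound is the minimax Sobolev rate once $\mathcal E\le n^{-2}$, however strong the confounding.

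If tasks are linear in $d$ hidden sub-Gaussian features and the noise is conditionally Gaussian, $O(\mu^{-1}\log(1/\delta))$ prompts reproduce least squares on those features, up to relative error $\delta$ plus a term proportional to $\sqrt{\mathcal E}$. Here $\mu$ measures task diversity and is constant for smooth priors. This uses $n\gtrsim d$ labels, unlabeled covariates, and contexts of length $\gtrsim n+d/\mu$. For schemes that see covariates only through the model, the factor $1/\mu$ (for $\mu\ge1/d$) and the square root are both necessary.

## 1 Introduction

In-context learning (ICL) lets a frozen transformer solve a new regression task from examples in its prompt (Garg et al., 2022). Most theory assumes that the noise is independent of the covariates. Liang et al. (2024) and the endogenous ICL (EICL) paper (Anonymous) drop this assumption. The EICL paper asks whether a model pre-trained under hidden confounding can be repaired with a few unconfounded examples. Its method, DDbias, prompts once with labels and once with residuals.

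That analysis concerns linear attention and tasks that are linear in visible covariates, where a user could run least squares without the model. Repair matters most when the model has learned something the user lacks, such as a representation, and little is known about it beyond a low pre-training loss. But a low loss constrains the model only on prompts that resemble its pre-training data, and unconfounded prompts need not. This leaves two questions:

1. *Can a low loss on confounded data be turned, by prompting alone, into a guarantee for each unconfounded test task?*
2. *How many prompts does it take to discard the confounding and the task prior while keeping the representation?*

We answer both by hiding the test labels inside prompts that look like pre-training data. Our contributions are as follows.

- **Two prompts, arbitrary task distribution.** Under a smoothness condition on the noise, the risk on each test task is bounded by the in-distribution Bayes risk, a Fisher information, and the excess loss (Theorem 1). For series priors of matching smoothness this gives minimax rates, uniformly over tasks and confounders (Corollary 1).
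- **Least squares on hidden features.** For linear tasks with conditionally Gaussian noise, an iterated scheme with unlabeled covariates and long enough contexts recovers least squares (Theorem 2). The number of prompts depends on task diversity, but not otherwise on the dimension.
- **Limits.** Residual prompting can increase the bias (Proposition 1). For schemes that see covariates only through the model, the $1/\mu$ prompt count and the $\sqrt{\mathcal E}$ error term are unavoidable (Theorem 3).

## 2 Preliminaries and Problem Setting

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P_X)$ norm of a function or the operator norm of a matrix. The root mean square of $f$ over a finite set $S$ is $\|f\|_S$. Constants $c,C$ may change between lines.

### 2.1 Endogenous ICL

A pre-training sequence draws a task $F\sim\pi$, a random function with $\mathbb EF(x)^2<\infty$ for every $x$. Independently, it draws i.i.d. pairs $(x_i,\epsilon_i)$ with $x_i\sim P_X$, and sets
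$$y_i=F(x_i)+\epsilon_i,\qquad D_m=(x_i,y_i)_{i\le m}.$$
The noise may depend on $x$. We call $g(x)=\mathbb E[\epsilon\mid x]$ the **confounding function** and place no restriction on it. Any part of the confounding function that varies across tasks is included in $F$.

**Assumption 1 (Smooth noise).** *Given $x$, the noise has a positive $C^2$ density $\nu(\cdot\mid x)$ with $|(\log\nu)''|\le1$ and variance at most $V$, where $V\ge1$.*

The constant 1 fixes the scale of the labels, which we take as known. An example is $\epsilon=u+\mathcal N(0,1)$, where the hidden confounder $u\in[-1,1]$ depends arbitrarily on $x$. Adding any function of $x$ to $\epsilon$ preserves the assumption.

At test time we receive $n$ examples $(x_i,z_i)$ with i.i.d. $x_i\sim P_X$. They are **unconfounded** for $f_\star$ if the pairs are i.i.d. and $\mathbb E[z\mid x]=f_\star(x)$. The task $f_\star$ is fixed and need not lie in the support of $\pi$.

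### 2.2 Frozen Models

Given a context $D$ and a query $x$, a model returns a prediction $T(D,x)$ and a predictive distribution $Q(\cdot\mid D,x)$ that we can sample. Let $T^\star,Q^\star$ be the Bayes-optimal ones for the pre-training law.

**Definition 1 (Excess loss).**
$$\mathcal E_n=\sum_{m=0}^{n}\mathbb E\Big[(T-T^\star)^2(D_m,x_{m+1})+\mathrm{KL}\big(Q^\star(\cdot\mid D_m,x_{m+1})\,\|\,Q(\cdot\mid D_m,x_{m+1})\big)\Big].$$

This is the excess squared loss plus the excess log loss on *confounded* data. We assume nothing about architecture and do not analyze training.

### 2.3 Why Existing Transfer Bounds Do Not Apply

Ma et al. (2025) show that a low pre-training loss gives optimal adaptive rates on average over a test distribution. Their bound contains the $\chi^2$-divergence between the test and pre-training task distributions. This is infinite for a single task under a non-atomic prior. It is also infinite when removing the confounder moves the tasks outside the pre-training support. Our bounds contain no such divergence.

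## 3 Does Residual Prompting Remove the Bias?

DDbias outputs $T(D,x)+T(D^{\rm res},x)$, where $D=(x_i,z_i)_{i\le n}$ and $D^{\rm res}$ has labels $z_i-T(D,x_i)$.

**Proposition 1 (Residual prompting).** *Let $F=\langle\theta,\phi\rangle$ with $\theta\sim\mathcal N(0,I_d)$ and $\mathbb E\phi\phi^\top=I$. Let $\epsilon\mid x\sim\mathcal N(g(x),1)$, where $g=\langle b,\phi\rangle+g^\perp$ and $g^\perp\in L^2(P_X)$ is orthogonal to the features. Let $T=T^\star$, and let the examples be square-integrable and unconfounded for $f_\star=\langle w_\star,\phi\rangle$.*

*(a) As $n\to\infty$, direct prompting converges almost surely to $f_\star+g^\perp$, and DDbias to $f_\star+2g^\perp$.*

*(b) Let $g^\perp=0$ and $A=(I+\sum_i\phi(x_i)\phi(x_i)^\top)^{-1}$. Given the covariates, the coefficient bias is $Ab-Aw_\star$ for direct prompting and $(A+A^2)b-A^2w_\star$ for DDbias.*

The second prompt reduces the shrinkage bias but adds the confounding again. In (b) both biases vanish as $n\to\infty$, so this does not contradict the consistency claimed in the EICL paper.

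**Remark 1.** Even with $g=0$, a small loss does not protect direct prompting. In the model above, with Gaussian features and $n\ge Cd$, consider length-$n$ prompts whose least-squares coefficient has norm at most $\sqrt d/2$. They have pre-training probability at most $e^{-cd}$. For large $d$ they are nevertheless typical of every task with $|w_\star|\le1$ and unit noise. Adding 1 to $T^\star$ on them costs $\mathcal E_n\le e^{-cd}$ and spoils all those tasks.

## 4 Self-Masking: Prompting with the Model's Own Labels

Given covariates $x_1,\dots,x_m$ and a vector $a\in\mathbb R^m$:

(1) Generate labels at these covariates one at a time from $Q$. Call the resulting context $D$ the **mask**.

(2) Add $a$ to its labels, and define the **response** $\Delta_a(x)=T(D+a,x)-T(D,x)$.

**Theory Sketch.** If $|a|$ is small, both prompts are close in law to pre-training data, so $\mathcal E$ controls the model's error on them. For the Bayes model, $g$ cancels in the difference. What remains is a conditional covariance with the next label. These covariances satisfy a Bessel inequality along the sequence, so they are controlled at a *random* context length, for every prior.

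### 4.1 Two Prompts for an Arbitrary Task Distribution

Let $n=2k$, $s\in(0,1]$ and $t=s/(B\sqrt{n+1})$, where $B$ bounds the labels as in Theorem 1. Draw $m$ uniformly from $\{k+1,\dots,2k\}$, mask the first $m$ test covariates, and output
$$\hat f(x)=\mathrm{clip}_{[-B,B]}\big(\Delta_{t z_{1:m}}(x)/t\big).\tag{1}$$

**Definition 2.** *The in-distribution Bayes risk is $R_k=\mathbb E\,\mathrm{Var}(F(x_{k+1})\mid D_k,x_{k+1})$. Let $\ell$ be the log-density of $n+1$ pre-training labels given their covariates. The Fisher information for translation by $f$ is*
$$\mathcal I(f)=\mathbb E\Big(\sum_{i\le n+1}f(x_i)\,\partial_{y_i}\ell\Big)^2.$$

**Theorem 1 (Two-prompt debiasing).** *Under Assumption 1, for every $\pi$, every model, and all examples that are unconfounded for $f_\star$ with $\mathbb E[z^4\mid x]\le B^4$,*
$$\mathbb E\|\hat f-f_\star\|^2\le CV\Big(\frac{\mathcal I(f_\star)}{n}+B^2R_{k}+B^2s^2\Big)+\frac{CB^2\mathcal E_n}{s^2},$$
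*where $C$ is an absolute constant.*

Neither $R_k$ nor $\mathcal I$ changes when a function of $x$ is added to $\epsilon$, so the size of $g$ does not enter. The bound is informative when $\pi$ is spread out in the direction of $f_\star$, wherever $\pi$ is centered. For a point mass it is vacuous.

**Corollary 1 (Minimax rate on each task).** *Let $(\phi_j)$ be uniformly bounded and orthonormal in $L^2(P_X)$, and let $\alpha>1/2$. Let $F=\sum_jj^{-\alpha-1/2}\theta_j\phi_j$, with i.i.d. centered $\theta_j$ of unit variance and finite Fisher information. In Theorem 1 take $s^2=1/n$ and suppose $\mathcal E_n\le n^{-2}$. Then every $f_\star=\sum_jf_j\phi_j$ with $\sum_jj^{2\alpha}f_j^2\le1$ satisfies*
$$\mathbb E\|\hat f-f_\star\|^2\le C'n^{-2\alpha/(2\alpha+1)},$$
*where $C'$ does not depend on $n$, $f_\star$ or $g$.*

For the trigonometric basis this is the minimax rate (Tsybakov, 2009). Estimator (1) is told neither the basis nor $\alpha$. It obtains them from a model that has seen only confounded data.

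### 4.2 Least Squares on Hidden Features

The bound in Theorem 1 grows with the size of the labels and retains a bias from the prior. In finite dimension, iteration removes both effects, up to the model's own error.

**Assumption 2 (Hidden linear features).** *$F=\langle\theta,\phi\rangle$ with $\mathbb E|\theta|^2<\infty$. The unknown map $\phi$ into $\mathbb R^d$ satisfies $\mathbb E\phi\phi^\top=I$ and $\|\langle v,\phi\rangle\|_{\psi_2}\le\kappa|v|$ for all $v$. The noise is $\epsilon\mid x\sim\mathcal N(g(x),1)$.*

**Definition 3 (Diversity).** *The prior has diversity at least $\mu\in(0,1]$ at length $N$ if*
$$4N\cdot\mathbb E\,\mathrm{Cov}(\theta\mid\theta')\succeq\mu I,\qquad\text{where }\ \theta'\mid\theta\sim\mathcal N\big(\theta,I/(4N)\big).$$

If the prior's Fisher information matrix is at most $4N\cdot I$, the van Trees inequality (Gill & Levit, 1995) allows $\mu=1/2$. After whitening and rescaling, this covers the Gaussian model of the EICL paper. Singular priors are allowed too. Standard Gaussian coefficients on a uniformly random support of size $d_0$ allow $\mu=d_0/(2d)$, as one sees by revealing the support.

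**Probes.** A probe takes $N$ covariates, called its payload, and a vector $r\in\mathbb R^N$. It draws $J$ uniformly from $\{1,\dots,N\}$, appends $J$ fresh unlabeled covariates, and generates a mask. With $t=s/|r|$ it returns the function
$$\mathsf{Probe}(r)=\frac{J}{Nt}\,\Delta_{(tr,\,0)},\qquad \mathsf{Probe}(0)=0.$$

**Algorithm.** Let $\mathcal A$ be the set of labeled covariates. Start from $f=0$, repeat the following $L$ times, and output $\hat f=f$.

(1) *Lift.* Set $u=0$. Repeat $M$ times: draw a set $S$ of $N-n$ fresh covariates and set $u\leftarrow u+\eta\,\mathsf{Probe}(r)$. The payload is $\mathcal A\cup S$, with $r=\frac Nn(z-f)$ on $\mathcal A$ and $r=-\frac N{N-n}u$ on $S$.

(2) *Copy.* Set $v=0$. Repeat $M$ times: draw a payload $S$ of $N$ fresh covariates and set $v\leftarrow v+\eta\,\mathsf{Probe}(r)$, with $r=u-v$ on $S$.

(3) *Update.* Set $f\leftarrow f+v$.

Lift approximates a gradient step for least squares in the hidden feature space. Copy rebuilds that step from contexts that exclude $\mathcal A$. This avoids querying a point that is already in the context, a case the pre-training loss need not control.

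Let $f_{\rm LS}=\langle\hat w,\phi\rangle$ be the least-squares fit to the $n$ examples, and let $\bar z^2=\frac1n\sum_iz_i^2$.

**Theorem 2 (Least squares by prompting).** *Under Assumption 2 there are $c,C,\eta>0$, depending only on $\kappa$, with the following property. Let the prior have diversity at least $\mu$ at length $N$, let $\delta,p\in(0,1/2)$, and set*
$$M=\lceil C/\mu\rceil,\quad L=\lceil\log_2(5/(\delta p))\rceil,\quad K=2ML,\quad s=cp\mu/K.$$
*Suppose that*
$$n\ge C(d+\log(K/p)),\qquad N\ge\max(2n,Cd/\mu),\qquad \varepsilon:=CK^5p^{-2}\sqrt{\mathcal E_{2N}N/n}\le1.$$
*Then for every $g$, and any labels chosen before the algorithm runs, the algorithm uses $2K$ prompts and with probability at least $1-p$ satisfies*
$$\|\hat f-f_{\rm LS}\|\le(\delta+\varepsilon)\,\bar z.$$

For constant $\mu$ and $N\asymp n$, both the number of prompts and the tolerated excess loss are independent of $d$. Each prompt is evaluated at many queries, for $O(K^2N)$ model evaluations in total. We have not optimized the power of $K$.

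### 4.3 Partially Confounded Examples

Theorem 2 makes no distributional assumption on the labels. Suppose $z_i=\langle w_\star,\phi(x_i)\rangle+\beta_i+\xi_i$, where, given the covariates, the $\beta_i$ are fixed and the $\xi_i$ are centered and uncorrelated with variance at most $\sigma^2$. When the empirical second-moment matrix of the features is at least $\frac34I$, the least-squares formula gives
$$\text{squared bias of }f_{\rm LS}\le\frac4{3n}\sum_i\beta_i^2,\qquad \text{variance of }f_{\rm LS}\le\frac{4\sigma^2d}{3n}.$$
Only confounding in the test examples remains. If there is none, $f_{\rm LS}$ is exactly unbiased.

## 5 How Many Prompts Are Necessary?

Call a scheme **blind** if it sees the labels but handles covariates, including the query, only by passing them to the model. One **prompt** is a sequence of such covariates with arbitrary real labels. It may be extended adaptively, and the scheme may read $T$ and $Q$ at all of its prefixes and at any query. DDbias and both of our schemes are blind.

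**Theorem 3 (Lower bounds).** *Let $N\ge d\ge2$ and $\mu\in[1/d,1/2]$. Each statement below holds for some instance of Assumption 2 with absolute $\kappa$ and diversity at least $\mu$, some model, and some $f_\star=\langle w_\star,\phi\rangle$ with $\|f_\star\|=1$. The scheme may have any number of noiseless labels.*

*(a) For any given $\varepsilon_0>0$: $\mathcal E_{2N}\le\varepsilon_0$, and every blind scheme with at most $1/(8\mu)$ prompts has $\|\hat f-f_\star\|^2\ge1/2$.*

*(b) For any given $\alpha\in(0,1/2]$: $\mathcal E_{2N}\le15\mu\alpha^2$, and every blind scheme has $\|\hat f-f_\star\|\ge\alpha$, however many prompts it uses.*

So in the regime of Theorem 2, with $\mu\in[1/d,1/2]$, fixed small $\delta,p$ and sufficiently small excess loss, the worst-case number of prompts is $\Theta(1/\mu)$. Part (b) shows that the loss summed over positions, and not merely its per-position average, must be small. We do not know whether the factor $\log(1/\delta)$ is necessary.

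## 6 Related Work

**Endogeneity in ICL.** Liang et al. (2024) show that transformers can implement two-stage least squares when instruments are available. The EICL paper poses the repair problem studied here, and its residual correction builds on Kallus et al. (2018).

**Correcting frozen models.** Zhao et al. (2021) calibrate a language model against a content-free input. Melnychuk et al. (2026a;b) use influence functions to remove prior-induced bias from prior-data fitted networks for finite-dimensional targets. Closest to Theorem 2, Huang et al. (2026) correct covariate shift by repeatedly revising the context of a frozen model, at an accelerated rate. Their model is one linear-attention layer with visible features, so its response is exactly linear on all prompts.

**Sources of the techniques.** Random masking to pass from average-case to worst-case correctness comes from program self-correction (Blum et al., 1993). Derivatives of posterior means are classically posterior covariances (Hatsell & Nolte, 1971; Giordano et al., 2018). Ramani et al. (2008) probe black-box estimators by finite differences. Lemma 3 is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012; Eldan, 2020). Diversity is a matrix version, at finite noise, of the MMSE dimension (Wu & Verdú, 2011). Our outer loop is $L_2$ boosting (Bühlmann & Yu, 2003).

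## 7 Conclusion

Under our assumptions, a model with low loss on confounded data can be made accurate on individual unconfounded tasks by perturbing labels that it generates itself. Two prompts give a general risk bound, and iteration recovers least squares on the hidden representation. Open problems include covariate shift, non-Gaussian noise in Theorem 2, and models that cannot sample. We report no experiments.

## References

Anonymous. Transformers with endogenous in-context learning: Bias characterization and mitigation. Manuscript under double-blind review.

M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

P. Bühlmann, B. Yu. Boosting with the $L_2$ loss. *JASA*, 2003.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*, 2020.

S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? *NeurIPS*, 2022.

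R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

R. Giordano, T. Broderick, M. Jordan. Covariances, robustness, and variational Bayes. *JMLR*, 2018.

C. Hatsell, L. Nolte. Some geometric properties of the likelihood ratio. *IEEE Trans. Inf. Theory*, 1971.

W. Huang, M. Bai, A. Nitanda, T. Suzuki. Transformers learn to optimize in-context harnesses. arXiv:2612.20328, 2026.

N. Kallus, A. Puli, U. Shalit. Removing hidden confounding by experimental grounding. *NeurIPS*, 2018.

H. Liang, K. Balasubramanian, L. Lai. Transformers handle endogeneity in in-context linear regression. arXiv:2410.01265, 2024.

T. Ma, T. Wang, R. Samworth. Optimal in-context adaptivity and distributional robustness of transformers. arXiv:2510.23254, 2025.

V. Melnychuk, V. Balazadeh, S. Feuerriegel, R. Krishnan. Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037, 2026a.

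V. Melnychuk, E. Javurek, S. Feuerriegel. Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314, 2026b.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

S. Ramani, T. Blu, M. Unser. Monte-Carlo SURE. *IEEE Trans. Image Process.*, 2008.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.

Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory*, 2011.

Z. Zhao, E. Wallace, S. Feng, D. Klein, S. Singh. Calibrate before use. *ICML*, 2021.

# Appendix

## A Proof of Proposition 1

Let $\Phi$ be the feature matrix and $\mathbf g=(g(x_i))_i$. Then $T^\star(D,\cdot)=g+\langle u_n,\phi\rangle$ with $u_n=A\Phi^\top(z-\mathbf g)$.

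(a) By the strong law, $u_n\to w_\star-b$, which gives the first limit. The second prompt returns $g+\langle A\Phi^\top(z-2\mathbf g-\Phi u_n),\phi\rangle$, which tends to $g-\langle b,\phi\rangle=g^\perp$.

(b) Since $A\Phi^\top\Phi=I-A$, the two prompts return coefficients $w_1=Ab+A\Phi^\top z$ and $w_2=Ab+A\Phi^\top(z-\Phi w_1)$. Hence $\mathbb Ew_1-w_\star=A(b-w_\star)$ and $\mathbb Ew_2=Ab-(I-A)A(b-w_\star)$. Add these. ∎

## B Basic Tools

**Lemma 1 (Innovation inequality).** *Let $\mathcal F\subset\mathcal F'$ be $\sigma$-fields, let $y$ be $\mathcal F'$-measurable with $0<\mathrm{Var}(y\mid\mathcal F)<\infty$, and let $U\in L^2$. Then*
$$\mathbb E\frac{\mathrm{Cov}(y,U\mid\mathcal F)^2}{\mathrm{Var}(y\mid\mathcal F)}\le\mathbb E\,\mathrm{Var}(U\mid\mathcal F)-\mathbb E\,\mathrm{Var}(U\mid\mathcal F').$$

*Proof.* Replacing $U$ by $\mathbb E[U\mid\mathcal F']$ leaves the covariance unchanged. Apply Cauchy–Schwarz and the law of total variance. ∎

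**Lemma 2 (Small shifts).** *Under Assumption 1, fix the covariates and a vector $a$. Put*
$$\psi_i=(\log\nu)'(\epsilon_i\mid x_i),\qquad W=\sum_ia_i\psi_i,\qquad\Lambda=\prod_i\frac{\nu(\epsilon_i+a_i\mid x_i)}{\nu(\epsilon_i\mid x_i)}.$$

*(i) $\mathbb E\psi_i=0$, $\mathbb E\psi_i^2\le1$ and $\mathbb E\epsilon_i\psi_i=-1$.*

*(ii) If $|a|\le1$, then $\mathbb E(\Lambda-1-W)^2\le C|a|^4$ and $\mathbb E(\Lambda-1)^2\le C|a|^2$.*

*(iii) Pre-training labels satisfy $\mathrm{KL}(\mathrm{law}(y)\,\|\,\mathrm{law}(y+a))\le|a|^2/2$.*

*Proof.* Write $\psi=(\log\nu)'$. Taylor's theorem gives
$$|\log\nu(e+\lambda)-\log\nu(e)-\lambda\psi(e)|\le\lambda^2/2.\tag{2}$$
Integrating $\nu(e+\lambda)\ge\nu(e)\exp(\lambda\psi(e)-\lambda^2/2)$ over $e$ gives $\mathbb E\exp(\lambda\psi_i)\le\exp(\lambda^2/2)$. This proves the first two claims of (i). The third is integration by parts.

Thus $W$ is sub-Gaussian with variance proxy $|a|^2$, and $|\log\Lambda-W|\le|a|^2/2$. Now (ii) follows from $|e^u-1-u|\le u^2e^{|u|}$. Given $F$, (iii) follows from (2) and $\mathbb E\psi_i=0$. Convexity of KL removes the conditioning. ∎

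Integrating the same inequality over $\lambda$ gives $\nu\exp(\psi^2/2)\le(2\pi)^{-1/2}$. So $\nu$ and $\nu'$ are bounded, Bayes' formula is defined on every context, and we may differentiate under the integral over $F$.

Finally, for probability measures $P_1,P_2$ and a function $0\le\Psi\le b$,
$$\mathbb E_{P_2}\Psi\le2\,\mathbb E_{P_1}\Psi+2b\,\mathrm{KL}(P_1\|P_2).\tag{3}$$
Indeed, their densities satisfy $p_2\le2p_1+2(\sqrt{p_1}-\sqrt{p_2})^2$, and $\int(\sqrt{p_1}-\sqrt{p_2})^2\le\mathrm{KL}(P_1\|P_2)$.

## C Proofs for Two Prompts

### C.1 Proof of Theorem 1

Add a fictitious $(n+1)$-th test example. Given $m$, the estimator uses only the first $m$ examples, so $x_{m+1}$ can serve as the query. Put $a=tz\in\mathbb R^{n+1}$ and $\xi_i=z_i-f_\star(x_i)$. Then $\mathbb E|a|^2\le s^2$, $\mathbb E|a|^4\le s^4$ and $|f_\star|\le B$.

**Step 1: An identity for the Bayes model.** Suppose first that $(T,Q)=(T^\star,Q^\star)$. The mask can then be realized as $y_i=F(x_i)+\epsilon_i$, independently of $z$ given the covariates. Let the subscript $m$ denote conditioning on all test examples and on $y_{1:m}$. Write
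$$c_m(U)=\mathrm{Cov}_m(y_{m+1},U),\qquad v_m=\mathrm{Var}_m(y_{m+1}).$$
Telescoping Lemma 1 gives
$$\sum_{m=j}^n\mathbb E\,\frac{c_m(U)^2}{v_m}\le\mathbb E\,\mathrm{Var}_j(U)-\mathbb E\,\mathrm{Var}_{n+1}(U).\tag{4}$$

Take $\Lambda$ from Lemma 2. Let $\Lambda_m$ be the product of its first $m$ factors, and let $Z_m=\mathbb E_m\Lambda=\mathbb E_m\Lambda_m$. Shifting the first $m$ labels reweights the posterior by $\Lambda_m$. The response at $x_{m+1}$ is therefore
$$\Delta^\star_m=\mathbb E_m[\Lambda_mF(x_{m+1})]/Z_m-\mathbb E_mF(x_{m+1}).$$
Integrating out $\epsilon_{m+1},\dots,\epsilon_{n+1}$ turns $y_{m+1}\Lambda$ into $\Lambda_m\big(F(x_{m+1})+g(x_{m+1})-a_{m+1}\big)$. Hence
$$c_m(\Lambda)=Z_m(\Delta^\star_m-a_{m+1}).$$

Write $\Lambda=1+t\sum_iz_i\psi_i+U$ and $S=\sum_if_\star(x_i)\psi_i$. By Lemma 2(i), $c_m(\psi_{m+1})=-1$, and $c_m(\psi_i)=0$ for $i>m+1$. Substituting,
$$Z_m\Big(\frac{\Delta^\star_m}t-f_\star(x_{m+1})\Big)=c_m(S)+\sum_{i\le m}\xi_ic_m(\psi_i)+(Z_m-1)\xi_{m+1}+\frac{c_m(U)}t.\tag{5}$$

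**Step 2: Bounding the terms.** Let $G_m=\{|a|\le1,\ Z_m\ge\frac12,\ v_m\le2V\}$. We have $v_m\le V+\mathrm{Var}_m(F(x_{m+1}))$, and $R_m$ is nonincreasing. Markov's inequality and Lemma 2(ii) give $\mathbb P(G_m^c)\le Cs^2+R_k$. Off $G_m$, the clipped squared error is at most $4B^2$.

On $G_m$ it suffices to bound the mean squares of the four terms in (5), averaged over the $k$ values of $m$.

- We have $\mathbb E_0S=0$ and $\mathbb E_{n+1}\psi_i=\partial_{y_i}\ell$. So the right side of (4), for $S$ and $j=0$, equals $\mathcal I(f_\star)$. The first term contributes at most $2V\mathcal I(f_\star)/k$.
- Neither $c_m(\psi_i)$ nor $v_m$ depends on $z$. Given the covariates and the mask, the $\xi_i$ are independent and centered with variance at most $B^2$. By (4) with $j(i)=\max(i,k+1)$, the second term contributes at most
$$\frac{2VB^2}k\sum_{i\le n}\mathbb E\,\mathrm{Var}_{j(i)}(\psi_i).$$
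Given $x_i$ and $y_i$, the score $\psi_i$ is a 1-Lipschitz function of $F(x_i)$. Each summand is thus at most $\mathbb E\,\mathrm{Var}_{j(i)}(F(x_i))$. Dropping $y_i$ from the conditioning bounds this by $R_{j(i)-1}\le R_k$. The total is at most $4VB^2R_k$.
- By Lemma 2(ii) and Cauchy–Schwarz, the third term contributes at most $C\,\mathbb E|a|^2\xi_{m+1}^2\le CB^2s^2$.
- Apply (4) to $U\mathbf 1\{|a|\le1\}$. Since $kt^2\ge s^2/(3B^2)$, the fourth term contributes at most $CVs^4/(kt^2)\le CVB^2s^2$.

This proves the theorem for the Bayes model.

**Step 3: The actual model.** Keep the Bayes masks but use $T$. Put
$$\Psi(D)=\min\{4B^2,\ (T-T^\star)^2(D,x_{m+1})/t^2\}.$$
The squared change in the clipped output is at most $2\Psi(D_m)+2\Psi(D_m+a_{1:m})$. Averaged over $m$, we have $\mathbb E\Psi(D_m)\le\mathcal E_n/(kt^2)\le3B^2\mathcal E_n/s^2$. Applying (3) and Lemma 2(iii) given the test examples,
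$$\mathbb E\Psi(D_m+a_{1:m})\le2\,\mathbb E\Psi(D_m)+4B^2s^2.$$
Finally, draw the mask from $Q$. By the chain rule, the KL divergence between the two experiments is at most $\mathcal E_n$. By (3), the risk at most doubles and increases by a further $8B^2\mathcal E_n$. ∎

### C.2 Proof of Corollary 1

Let $j_0=\lceil n^{1/(2\alpha+1)}\rceil$ and $u=\sum_{j\le j_0}f_j\phi_j$. The map $\sqrt{\mathcal I}$ is a seminorm. Jensen's inequality and Lemma 2(i) give $\mathcal I(f)\le(n+1)\|f\|^2$, so $\mathcal I(f_\star-u)\le(n+1)j_0^{-2\alpha}\le2j_0$.

Shifting the labels by $\lambda u(x_i)$ has the same effect on their law as shifting $\theta_j$ by $\lambda j^{\alpha+1/2}f_j$ for $j\le j_0$. Data processing for Fisher information gives $\mathcal I(u)\le C\sum_{j\le j_0}j^{2\alpha+1}f_j^2\le Cj_0$.

To bound $R_k$, estimate the first $j_0$ coefficients of $F$ by $\frac1k\sum_{i\le k}(y_i-g(x_i))\phi_j(x_i)$ and the rest by zero. Given $F$, each of these averages is unbiased with variance at most $C(\|F\|^2+V)/k$. The Bayes predictor does no worse, so $R_k\le C(j_0/k+j_0^{-2\alpha})$. Apply Theorem 1. ∎

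## D Proof of Theorem 2

Constants in this section depend only on $\kappa$. Write $\hat\Sigma_S$ for the average of $\phi\phi^\top$ over $S$. For an i.i.d. set with $|S|\ge Cd$, Theorem 5.39 of Vershynin (2012) gives
$$\mathbb P\big(\|\hat\Sigma_S-I\|>\tfrac14\big)\le2e^{-c|S|},\qquad\mathbb E\|\hat\Sigma_S\|\le C.\tag{6}$$
Bounded fourth moments give $\mathbb E|(\hat\Sigma_S-I)b|^2\le Cd|b|^2/|S|$ for each fixed $b$.

### D.1 One Probe of the Bayes Model

Call a payload **regular** if $G=\sum_{i\le N}\phi(x_i)\phi(x_i)^\top$ satisfies $\frac N2I\preceq G\preceq2NI$. Fix a regular payload, and let its labels and all later examples follow the pre-training law. Put
$$\Gamma_m=\mathrm{Cov}(\theta\mid D_m),\qquad\tilde\theta=G^{-1}\sum_{i\le N}\phi(x_i)(y_i-g(x_i)).$$
Then $\theta-\tilde\theta\sim\mathcal N(0,G^{-1})$, and for $m\ge N$,
$$\Gamma_m\preceq\mathbb E[(\theta-\tilde\theta)(\theta-\tilde\theta)^\top\mid D_m].\tag{7}$$

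**Lemma 3 (Pinning).** *Let $U\in L^4$ be a function of $(\theta,D_N)$. For $m\ge N$ put $c_m=\mathrm{Cov}(\theta,U\mid D_m)$ and $\vartheta_m=\mathbb E\,\mathrm{Var}(U\mid D_m)$. Then*
$$\mathbb E|c_m|^2\le C(\vartheta_m-\vartheta_{m+1})+e^{-N/20}(\mathbb EU^4)^{1/2}.$$

*Proof.* Write $\phi=\phi(x_{m+1})$ and $\tau=\mathrm{tr}\,\Gamma_m$. Lemma 1 with $\mathcal F=\sigma(D_m,x_{m+1})$ gives
$$\vartheta_m-\vartheta_{m+1}\ge\mathbb E\frac{\langle c_m,\phi\rangle^2}{1+\phi^\top\Gamma_m\phi}\ge\mathbb E\frac{|c_m|^2}{1+C\tau}.$$
The last step is Cauchy–Schwarz in $x_{m+1}$. It uses $\mathbb E\langle c,\phi\rangle^2=|c|^2$ and $\mathbb E\langle c,\phi\rangle^2\phi^\top\Gamma\phi\le C|c|^2\mathrm{tr}\,\Gamma$ for fixed $c$ and $\Gamma\succeq0$. This handles the event $\tau\le1$.

By (7) and Jensen's inequality, $\mathbb Ee^{N\tau/8}\le\mathbb Ee^{\chi_d^2/4}=2^{d/2}$. For $\tau>1$ and $N\ge16$ we have $\tau^2\le e^{N(\tau-1)/8}$. Thus $\mathbb E\tau^2\mathbf 1\{\tau>1\}\le e^{-N/10}$ when $N\ge16d$. On this event, use $|c_m|^2\le\tau\,\mathbb E[U^2\mid D_m]$ and Cauchy–Schwarz. ∎

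**Lemma 4 (Response of a probe).** *Let $H=J\,\Gamma_{N+J}$ and $\bar H=\mathbb EH$. There is a constant $C_1\ge1$ such that*
$$\tfrac\mu{16}I\preceq\bar H\preceq2I,\qquad\mathbb EH^2\preceq C_1\bar H.\tag{8}$$
*For fixed $r$, let $h=\frac1N\sum_ir_i\phi(x_i)$. The Bayes model's probe equals $\langle Hh+\rho,\phi\rangle$, where $\mathbb P(|\rho|>\lambda|h|)\le Cs/\lambda$ for all $\lambda\in(0,1]$.*

*Proof.* **First moment.** By (7), $\mathbb E\Gamma_m\preceq\frac2NI$. By (6), with probability at least $1/2$ the Gram matrix of the first $2N$ covariates is at most $4N\cdot I$. Given such covariates, a sufficient statistic for $\theta$ can be simulated by adding independent Gaussian noise to the $\theta'$ of Definition 3. Hence $\mathbb E\Gamma_m\succeq\frac\mu{8N}I$ for $m\le2N$. Since $\mathbb EJ=(N+1)/2$, the bounds on $\bar H$ follow.

**Second moment.** For any vector $b$, take $U=\langle b,\theta-\tilde\theta\rangle$ in Lemma 3. Then $c_m=\Gamma_mb$, $\vartheta_m=b^\top\mathbb E[\Gamma_m]b$ and $(\mathbb EU^4)^{1/2}\le C|b|^2/N$. Summation by parts gives
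$$\mathbb E|Hb|^2\le\frac CN\sum_{j=1}^Nj^2(\vartheta_{N+j}-\vartheta_{N+j+1})+CNe^{-N/20}|b|^2\le\frac{2C}N\sum_{j=1}^Nj\,\vartheta_{N+j}+\frac{C'|b|^2}N.$$
The first term equals $2C\,b^\top\bar Hb$. The second is at most $16C'b^\top\bar Hb$, because $1/N\le\mu$.

**Finite difference.** Shifting the labels reweights the posterior by $e^W$, where $W=tN\langle h,\theta-\tilde\theta\rangle$. This $W$ is centered Gaussian with variance
$$s_0^2=t^2N^2h^\top G^{-1}h\le\min\{s^2,\ 2t^2N|h|^2\}.$$
Let $U=e^W-1-W$ and $Z=\mathbb E[e^W\mid D_{N+J}]$. The posterior mean of $\theta$ moves by $\mathrm{Cov}(\theta,e^W\mid D_{N+J})/Z$. Therefore, with $c_m$ defined by this $U$,
$$Z\rho=(1-Z)Hh+\frac J{Nt}\,c_{N+J}.\tag{9}$$
Since $(\mathbb EU^4)^{1/2}\le Cs_0^4$, averaging Lemma 3 over $J$ gives $\mathbb E|c_{N+J}|^2\le Cs_0^4/N\le Cs^2t^2|h|^2$. Also $\mathbb E(Z-1)^2\le Cs^2$ and $\mathbb E|Hh|^2\le C|h|^2$. So the right side of (9) has expected norm at most $Cs|h|$, and $\mathbb P(Z<1/2)\le Cs^2$. Markov's inequality finishes the proof. ∎

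### D.2 The Full Algorithm

Set $\eta=1/C_1$, $\lambda=\mu/160$ and $\mathcal E=\mathcal E_{2N}$. We use five exceptional events, each of probability at most $p/5$.

**Step 1: Replacing the masks.** The masks do not depend on the vectors $r$. Given all covariates, they are independent of one another and of $z$. The covariates within each mask are i.i.d. By the chain rule and Pinsker's inequality, drawing all $K$ masks from $Q^\star$ changes the law of the run by at most $\sqrt{K\mathcal E/2}\le p/5$ in total variation. We do so from now on, while still predicting with $T$.

**Step 2: Errors of the probes.** Probe $k$ now returns $\langle H_kh_k+\rho_k,\phi\rangle+\zeta_k$, where $a=(tr_k,0)$ and
$$\zeta_k=\frac J{Nt}\big[(T-T^\star)(D+a,\cdot)-(T-T^\star)(D,\cdot)\big].$$
Put $\bar r_k=|r_k|/\sqrt N$, so that $1/t=\sqrt N\bar r_k/s$. Let $\gamma=10K\sqrt{\mathcal E/p}/s$. We exclude three events.

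(i) *$\|\hat\Sigma_{\mathcal A}-I\|>1/4$, or some payload is irregular.* By (6), this has probability at most $2(K+1)e^{-cn}\le p/5$.

(ii) *Some probe with a regular payload has $|\rho_k|>\lambda|h_k|$.* Apply Lemma 4 given the past and the payload. The probability is at most $CKs/\lambda\le p/5$, by the choice of $s$.

(iii) *Some $\zeta_k$ has norm above $\gamma\bar r_k$, either in $L^2(P_X)$ or on a set where it is later evaluated.* These sets are the fresh parts of later payloads and, for a Copy probe, $\mathcal A$. None shares a draw with the context of probe $k$, and there are at most $K+1$ norms in all.

To bound (iii), condition on $z$, all covariates and all earlier masks. This fixes $a$, with $|a|\le s$. By Lemma 2(iii) and Pinsker's inequality, we can construct $D'$ with the same conditional law as $D$ such that $D'=D+a$ with probability at least $1-s/2$. Unconditionally, each of $D$ and $D'$, paired with any evaluation point, has the law of $(D_{N+J},x_{N+J+1})$. So the error $T-T^\star$ at either context has expected squared norm at most $\mathcal E/N$ in each of the norms. Markov's inequality bounds the probability of (iii) by
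$$Ks/2+4K(K+1)\mathcal E/(s\gamma)^2\le p/5,$$
with the second term absent if $\mathcal E=0$.

**Step 3: A modified run.** Fix $(\mathcal A,z)$ with $\|\hat\Sigma_{\mathcal A}-I\|\le1/4$. The algorithm is positively homogeneous in $z$, so assume $\bar z=1$. Modify the run as it proceeds:

- For an irregular payload, set $H_k=I$ and $\rho_k=0$.
- Replace $\rho_k$ by zero if it violates the bound in (ii).
- Replace the values of $\zeta_k$ on a set by zero if they violate the bound in (iii). Treat its contribution to the final output in $L^2(P_X)$ likewise.

The two runs agree outside (i)–(iii). In the modified run the error bounds always hold, and $H_k$ satisfies (8) given the past and the current payload.

Each function evaluated before probe $k$ has the form $\langle b,\phi\rangle+\omega$. We call $b$ its coefficient. The error $\omega$ is a signed sum of distinct earlier terms $\eta\zeta_j$. On each evaluation set its norm is thus at most $\Omega_k=\gamma\sum_{j<k}\bar r_j$, which is determined before the fresh covariates of probe $k$ are drawn.

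Write $[\![X]\!]=(\mathbb E|X|^2)^{1/2}$. We prove by induction that $[\![\bar r_k]\!]\le C_2\sqrt{N/n}$ for an absolute constant $C_2$. If this holds for all earlier probes, then
$$[\![\Omega_k]\!]\le\beta:=C_2\gamma K\sqrt{N/n}.$$

**Step 4: The inner loops.** Let $w$ be the coefficient of $f$. In Lift, let $b$ be the coefficient of $u$ and put $b_\star=\hat\Sigma_{\mathcal A}(\hat w-w)$. In Copy, let $b$ and $b_\star$ be the coefficients of $v$ and $u$. In both cases write $e=b_\star-b$ and $h_k=e+\chi$.

Apart from the errors $\omega$, the vector $\chi$ equals $(I-\hat\Sigma_S)b$ in Lift, by the normal equations, and $(\hat\Sigma_S-I)e$ in Copy. An error $\omega$ on $S'\in\{\mathcal A,S\}$ adds a vector of norm at most $\|\hat\Sigma_{S'}\|^{1/2}\Omega_k$. Since $S$ is fresh and $|S|\ge N/2$,
$$\mathbb E|\chi|^2\le\frac{Cd}N\big(\mathbb E|e|^2+\mathbb E|b_\star|^2\big)+C\beta^2.\tag{10}$$

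The new error is $e'=e-\eta H_kh_k-\eta\rho_k$. Let $\mathbb E'$ condition on the past and the payload. Use (8), $\eta C_1=1$, and the identity $2e^\top\bar Hh_k=e^\top\bar He+h_k^\top\bar Hh_k-\chi^\top\bar H\chi$. They give
$$\mathbb E'|e-\eta H_kh_k|^2\le(1-\eta\mu/16)|e|^2+2\eta|\chi|^2.$$
Since $|\rho_k|\le\lambda|h_k|$, every vector $v$ satisfies $|v-\eta\rho_k|^2\le(1+\eta\lambda)|v|^2+2\eta\lambda|h_k|^2$. Hence
$$\mathbb E'|e'|^2\le(1-\eta\mu/32)|e|^2+5\eta|\chi|^2.$$
With (10) and $N\ge Cd/\mu$ for large $C$,
$$\mathbb E|e'|^2\le(1-\eta\mu/64)\,\mathbb E|e|^2+10^{-5}\eta\mu\,\mathbb E|b_\star|^2+C\eta\beta^2.$$
Each loop starts at $e=b_\star$. Put $\beta'=C\beta/\sqrt\mu\ge\beta$. Then $[\![e]\!]\le2[\![b_\star]\!]+\beta'$ at every step, and after $M$ steps,
$$[\![e]\!]\le\tfrac1{20}[\![b_\star]\!]+\beta'.\tag{11}$$

**Step 5: The outer loop.** Let $d_l=[\![\hat w-w]\!]$ after $l$ rounds, so $d_0=|\hat w|\le2$. Apply (11) to Lift and to Copy, and use $\|\hat\Sigma_{\mathcal A}-I\|\le1/4$:
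$$d_{l+1}\le\big(\tfrac14+\tfrac1{16}+\tfrac{21}{320}\big)d_l+3\beta'\le\tfrac12d_l+3\beta'.$$
Thus $d_l\le2^{1-l}+6\beta'$. By the choices of $s$ and $\gamma$, and since $1/\mu\le K$,
$$\beta'\le C''K^3(\mu p)^{-3/2}\sqrt{\mathcal EN/n}\le\varepsilon\sqrt p/16\le1,$$
provided the constant in $\varepsilon$ is large enough.

All coefficients computed before probe $k$ therefore have $[\![\cdot]\!]$-norm at most an absolute constant that does not depend on $C_2$. In Lift, $\bar r_k^2\le\frac Nn\|z-f\|_{\mathcal A}^2+2\|u\|_S^2$. In Copy, $\bar r_k=\|u-v\|_S$. Since $S$ is fresh and $\beta\le1$, both give $[\![\bar r_k]\!]\le C_2\sqrt{N/n}$ for a suitable absolute $C_2$. This closes the induction.

The modified output thus satisfies $(\mathbb E\|\hat f-f_{\rm LS}\|^2)^{1/2}\le2^{1-L}+7\beta'$. By Markov's inequality, with probability at least $1-p/5$,
$$\|\hat f-f_{\rm LS}\|\le\sqrt{5/p}\,\big(2^{1-L}+7\beta'\big)\le\delta+\varepsilon.$$
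Adding the five exceptional probabilities completes the proof. ∎

## E Proof of Theorem 3

Both constructions have $g=0$.

**(a)** Let $x$ be uniform on $\{\pm1\}^{d-1}$ and $\phi(x)=(1,x)$. Split the coordinates of $x$ into $q=\lfloor1/(2\mu)\rfloor$ nonempty blocks. To draw a task, choose a block $j$ uniformly. Give the constant feature a $\mathcal N(Rj,1)$ coefficient, give block $j$ independent standard Gaussian coefficients, and set the rest to zero. Here $R$ is a large number. Revealing $j$ shows that the diversity is at least $4N/(q(1+4N))\ge\mu$.

On the empty context, let the model be Bayes-optimal. Its output there does not depend on $x$. On any other context, it takes the $\hat j\in\{1,\dots,q\}$ nearest to $y_1/R$ and uses the Bayes predictor for component $\hat j$.

On nonempty contexts, this model agrees with the predictor that knows $j$ except on an event of probability at most $2e^{-R^2/(8(d+1))}$. Both predictors are Gaussian with variances in $[1,d+1]$. Their means are linear in the labels and $R$, with coefficients bounded independently of $R$. Their losses therefore have second moments polynomial in $R$, and Cauchy–Schwarz shows that the difference in expected loss tends to zero as $R\to\infty$. Knowing $j$ cannot increase the Bayes loss, so $\mathcal E_{2N}\to0$.

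Let $f_\star$ be $q^{-1/2}$ times the sum of one coordinate from each block. All nonempty prefixes of a prompt share their first label, so each prompt reveals information about only one block. Fix the scheme's randomness and all covariates other than the query. The scheme then adaptively reads at most $1/(8\mu)\le q/2$ blocks of the query. The unread blocks remain independent and uniform, so $f_\star(x)$ has conditional variance at least $1/2$.

**(b)** Let $x=(b,\omega)$, where $b$ is uniform on $\{\pm1\}^d$ and $\omega$ is an independent sign with $\mathbb P(\omega=-1)=\alpha^2$. Let $\phi(x)=(\omega b_1,b_2,\dots,b_d)$ and $\theta\sim\mathcal N(0,\tau^2I)$ with $\tau^2=\mu/(2N)$. The diversity is $2\mu/(1+2\mu)\ge\mu$. Let the model be the Bayes predictor for the incorrect features $b$.

The KL terms in $\mathcal E_{2N}$ sum to the expected divergence between the two laws of $2N+1$ labels. Conditioning on $\theta$ bounds this by
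$$\tfrac12(2N+1)\tau^2\,\mathbb E(\omega b_1-b_1)^2\le3\mu\alpha^2.$$
Both predictive laws are Gaussian, and the model's variance is at most $1+\tau^2d\le2$. Each squared term is therefore at most four times the corresponding KL term, so $\mathcal E_{2N}\le15\mu\alpha^2$.

Take $f_\star(x)=\omega b_1$. A blind scheme depends on the query only through $b$, and $\mathrm{Var}(f_\star\mid b)=4\alpha^2(1-\alpha^2)\ge\alpha^2$. ∎
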